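# Stepsizes Alone Accelerate the Linear Phase: Gradient Descent with Long Steps under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) on a convex $(L_0,L_1)$-smooth function converges linearly while the gradient is large and sublinearly afterwards. The resulting complexity, due to Lobanov et al. and Vankov et al., is $\mathcal O(L_0R^2/\varepsilon+L_1R\log(F_0/\varepsilon))$. We improve both regimes polynomially, with the same assumptions and the same update, by changing only the stepsizes. The cost of the linear phase drops to $\mathcal O((L_1R)^{0.878}\log^{0.562}(eF_0/\varepsilon))$, and the leading term for small $\varepsilon$ drops to $(L_0R^2/\varepsilon)^{0.787}$. With a warm start, the term containing $F_0$ is replaced by $(L_1R)^{9/8}$, while every first-order method needs $\Omega(L_1R)$. The stepsizes are positive, deterministic, and computed from $L_0$, $L_1$ and the observed gradient norms. We also treat the strongly convex case.

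## 1 Introduction

We study the problem of minimizing a convex differentiable function $f:\mathbb R^d\to\mathbb R$ by gradient descent,
$$x^{k+1}=x^k-\eta_k\nabla f(x^k).\tag{1}$$
The function is $(L_0,L_1)$-smooth [14, 15], so its curvature may grow linearly with its gradient norm. Let $x^*$ be a minimizer, and put $f^*=f(x^*)$, $R=\|x^0-x^*\|$ and $F_0=f(x^0)-f^*$.

The main theorem of Lobanov, Gasnikov, Gorbunov and Takáč [8, Theorem 3.1] concerns the stepsize $\eta_k=(L_0+L_1\|\nabla f(x^k)\|)^{-1}$. It states that
$$f(x^N)-f^*\le\min\Big\{\frac{4L_0R^2}{N-N_0},\ \Big(1-\frac1{4L_1R}\Big)^{N_0}F_0\Big\},\tag{2}$$
where $N_0$ is the first index at which the gradient norm is below $L_0/L_1$. Thus halving the error in the linear phase takes $\mathcal O(L_1R)$ iterations. No stepsize determined by the current gradient norm does better (Proposition 3.3).

To go faster, GD must take steps much longer than $1/L_1$. Such a step can increase the gradient norm, and with it the curvature, by a factor exponential in its length. We show that the cost of recovering from these steps can be charged to the net decrease of the gradient norm. This gives the following results.

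- While the gradient is large, the factor $\exp(-N/(4L_1R))$ is replaced by $\exp\big(1-c\,(N/(L_1R)^{\gamma})^{2/(2-\gamma)}\big)$, where $\gamma\approx0.8774$.
- Once the gradient is small, the rate $(N-N_0)^{-1}$ is replaced by $(N-N_0)^{-1.139}$, and eventually by $N^{-1.271}$.
- A warm start removes $F_0$ from the complexity at the price of a term $(L_1R)^{9/8}$.
- Under $\mu$-strong convexity, the leading factor $L_0/\mu$ is replaced by $(L_0/\mu)^{0.787}$.

**Table 1.** Gradient evaluations needed to reach accuracy $\varepsilon$. Here $A=L_0R^2/\varepsilon\ge1$, $B=L_1R\ge1$ and $\Lambda=\ln(eF_0/\varepsilon)$. Our exponents are rounded up.

| Reference | Update | Complexity |
|---|---|---|
| Gorbunov et al. [3] | GD | $A+B^2$ |
| Lobanov et al. [8], Vankov et al. [12] | GD | $A+B\Lambda$ |
| **Theorem 3.2** | GD | $A^{0.787}+A^{0.633}B^{0.246}+B^{0.878}\Lambda^{0.562}$ |
| **Theorem 3.5** | GD | $A^{0.787}+A^{0.633}B^{0.246}+B^{9/8}$ |
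| Rudomanov et al. [9] | momentum and line search | $\sqrt A+\min\{B,(B\Lambda)^{2/3}\}$, up to logarithms |

### 1.1 Notations and main assumptions

**Notations.** The norm is Euclidean. We write $X\lesssim Y$ if $X\le CY$, where $C$ and $c$ denote positive absolute constants. The quantities $A,B,\Lambda$ are defined as in Table 1, but $A$ and $B$ need not exceed one. We set
$$g(x)=L_1\|\nabla f(x)\|,\qquad \ell(x)=L_0+g(x).$$
The *duration* of a run of (1) is the sum of its stepsizes. Finally, $\rho=1+\sqrt2$ and
$$\vartheta=\log_\rho2\approx0.7864,\quad \alpha=\frac{7\vartheta}{15-8\vartheta}\approx0.6322,\quad \beta=\frac{10(1-\vartheta)}{15-8\vartheta}\approx0.2452,\quad \gamma=\alpha+\beta\approx0.8774.$$

Our assumptions are those of [8].

**Assumption 1.1** ($(L_0,L_1)$-smoothness). If $\|y-x\|\le1/L_1$, then $\|\nabla f(y)-\nabla f(x)\|\le\ell(x)\|y-x\|$.

**Assumption 1.2** (convexity). For some $\mu\ge0$ and all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

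Except in Remark 3.4, we take $L_0,L_1>0$ and assume that a minimizer exists.

### 1.2 Paper structure

Section 2 reviews earlier work. Section 3 presents the method and the convex results, and Section 4 covers strong convexity. Section 5 discusses limitations, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Works

**Gradient descent under $(L_0,L_1)$-smoothness.** Koloskova et al. [6] analyzed clipped GD on convex functions under an additional global smoothness assumption. Gorbunov et al. [3] and Vankov et al. [12] removed that assumption. The complexity $\mathcal O(A+B\Lambda)$ was obtained independently in [8] and [12]. Krivchenko [7] sharpened the one-step contraction in the large-gradient regime by performance estimation. *To our knowledge, Theorem 3.2 is the first guarantee for (1) in which halving the error in this regime costs $o(L_1R)$ iterations.*

**Methods with momentum.** Accelerated methods for this class appear in [3, 11, 12]. Rudomanov et al. [9] proved the upper bounds in Table 1 and the lower bound $\Omega(\sqrt A+B)$ for all first-order methods. Their smoothness condition is equivalent to Assumption 1.1 up to constants. They also use a logarithmic strengthening of convexity [12, Lemma 2.7] to lengthen steps at large gradients, and we borrow this idea in our subroutine Escape. *These methods remain faster than ours, but they change the update (1).*

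**Acceleration by stepsizes.** For Lipschitz gradients, the silver schedule of Altschuler and Parrilo [1, 2] attains the exponent $\vartheta$. This is optimal among predetermined deterministic schedules [5]. Adaptive or random stepsizes do better [18, 19, 20], and unknown smoothness constants are treated in [21].

Our inequality (7) and Lemma B.2 are variants of the composition rules of Grimmer, Shu and Wang [4] and of Zhang and Jiang [16]; see [13] for long steps in the proximal point method. Concatenating silver blocks of growing depth is an idea of [17]. Under Assumption 1.1, the Lipschitz constant of the gradient within distance $R$ of $x^*$ can be exponential in $L_1R$, so bounds stated through it do not improve (2). *Our main new tool is Lemma 3.1, which bounds the cost of a block without reference to the curvature met inside it.*

## 3 Full-Gradient Methods with Long Steps

### 3.1 Blocks of steps

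All procedures act on a single current point $x$. They change it only through $\mathrm{Step}(\eta)$, which performs $x\leftarrow x-\eta\nabla f(x)$ and counts as one iteration.

> **Algorithm 1** (subroutines)
>
> $\mathrm{Short}(t)$: while $t>0$, set $\eta\leftarrow\min\{1/\ell(x),t\}$, call $\mathrm{Step}(\eta)$, and set $t\leftarrow t-\eta$.
>
> $\mathrm{Escape}(\Theta,\sigma)$: set $i\leftarrow1$. While $g(x)\ge\Theta\exp(2i^\sigma)$, call $\mathrm{Step}(i^\sigma/g(x))$ and set $i\leftarrow i+1$.
>
> $\mathrm{Block}(0,\tau,M)$: call $\mathrm{Escape}(20M^2/\tau,\,1/3)$ and let $t'$ be its duration. Then call $\mathrm{Short}(\tau-t')$.
>
> $\mathrm{Block}(j+1,\tau,M)$, for $j\ge0$:
> 1. Call $\mathrm{Block}(j,\tau,M)$.
> 2. Set $M'\leftarrow1+\rho^{j}\tau g(x)$, then call $\mathrm{Step}(\rho^{j-1}\tau/2)$.
> 3. Call $\mathrm{Block}(j,\tau,M')$.

Short is the method of [8], run for a prescribed duration. A block follows a slightly damped silver pattern. Each short step of that pattern is replaced by a run of fixed duration with a variable number of iterations.

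**Lemma 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\tau\ell(x)\le1$. Then $\mathrm{Block}(j,\tau,1)$, started at $x$, has duration $H=(\rho^j+2^j)\tau/2$ and ends at a point $z$ with $g(z)\le g(x)$. Its number of iterations is*
$$\lesssim 2^j+\big[H^2\big(g(x)^2-g(z)^2\big)\big]^{5/8}.$$

So a block either covers a duration of order $\rho^j\tau$ in $\mathcal O(2^j)$ iterations, or pays for its extra iterations by reducing the gradient norm.

### 3.2 Gradient descent method

The method works in epochs, each of which at least doubles the elapsed duration. The number of blocks in an epoch balances the two terms of Lemma 3.1.

> **Algorithm 2** (GD with long steps)
>
> **Input:** $x^0$, $L_0$, $L_1$. Set $x\leftarrow x^0$ and $T\leftarrow0$, and repeat the following epoch.
> 1. Mark $x$ as a *checkpoint*.
> 2. Set $t\leftarrow\max\{T,1/\ell(x)\}$, $a\leftarrow t\ell(x)$ and $r\leftarrow tg(x)$.
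> 3. Set $m\leftarrow1+\lfloor(r^{10}a^{-8\vartheta})^{1/(15-8\vartheta)}\rfloor$.
> 4. Take the least integer $j\ge0$ with $\rho^j+2^j\ge2a/m$, and set $\tau\leftarrow 2t/(m(\rho^j+2^j))$.
> 5. Call $\mathrm{Block}(j,\tau,1)$ $m$ times, then set $T\leftarrow T+t$.
>
> **Output after $N$ iterations:** the last checkpoint $\hat x^N$ among $x^0,\dots,x^N$.

Each iteration uses one gradient, and no step is rejected. The method needs no function values and does not know $R$, $F_0$, $\varepsilon$ or $N$.

**Theorem 3.2.** *Let $f$ satisfy Assumptions 1.1 and 1.2 with $\mu=0$. For every $N$, Algorithm 2 has the following guarantees.*

- *If $\|\nabla f(\hat x^N)\|\ge L_0/L_1$, then*
$$f(\hat x^N)-f^*\le F_0\exp\Big(1-c\Big(\frac N{(L_1R)^\gamma}\Big)^{2/(2-\gamma)}\Big).$$
- *If $x^{N_0}$ is the first checkpoint with gradient norm below $L_0/L_1$ and $N>N_0$, then*
$$f(\hat x^N)-f^*\le\frac{CL_0R^2}{(N-N_0)^{1/\gamma}}.$$

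*In general, for $0<\varepsilon\le F_0$, we have $f(\hat x^N)-f^*\le\varepsilon$ whenever*
$$N\ge C\big(1+A^\vartheta+A^\alpha B^\beta+B^\gamma\Lambda^{1-\gamma/2}\big).\tag{3}$$

Since $\alpha+\beta=\gamma$ and $\alpha/\vartheta+4\beta/5=1$, Young's inequality gives
$$A^\alpha B^\beta\le\min\{A^\gamma+B^\gamma,\ A^\vartheta+B^{5/4}\}.$$
Hence the complexity is always $\mathcal O(1+A^\gamma+B^\gamma\Lambda^{1-\gamma/2})$, which lowers all three exponents in $A+B\Lambda$. As $\varepsilon\to0$, the leading term is $A^\vartheta$, with an absolute constant. The proof is in Appendix C.4.

No refined analysis of the GD, normalized GD or clipped GD of [8] could give this theorem.

**Proposition 3.3.** *Fix $L_0,L_1>0$ and a rule $\eta_k=\varphi(\|\nabla f(x^k)\|)\ge0$. There is a function on $\mathbb R$ satisfying Assumptions 1.1 and 1.2 for which one of the following holds.*

- *From some starting point with $F_0>0$, the error never falls below $F_0$.*
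- *From any distance $R\ge2/L_1$, halving the error takes at least $L_1R/8$ iterations.*

*In both cases the gradient norm equals $L_0/L_1$ as long as the error exceeds $F_0/2$.*

**Remark 3.4** (the case $L_0=0$). A nonconstant function with $L_0=0$ has no minimizer, so we compare with an arbitrary point $u$, as in the last appendix of [8]. Put $R_u=\|x^0-u\|$ and $\Lambda_u=\ln(e+g(x^0)R_u^2/\varepsilon)$. Then $f(\hat x^N)\le f(u)+\varepsilon$ whenever $N\ge C(\Lambda_u+(L_1R_u)^\gamma\Lambda_u^{1-\gamma/2})$.

### 3.3 Gradient descent with a warm start

The initial error can be exponential in $L_1R$, in which case $\Lambda$ is at least of order $B$. An initial run of long normalized steps removes this dependence.

**Theorem 3.5.** *Under the assumptions of Theorem 3.2, call $\mathrm{Escape}(L_0,7/18)$ and run Algorithm 2 from the resulting point. Counting all iterations, we have $f(\hat x^N)-f^*\le\varepsilon$ whenever*
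$$N\ge C\big(1+A^\vartheta+A^\alpha B^\beta+B^{9/8}\big).$$
*In particular, $\mathcal O\big(1+\min\{A^\vartheta+B^{5/4},\ A^\gamma+B^{9/8}\}\big)$ iterations suffice.*

The term $B^{9/8}$ replaces the term $B^2$ of [3, 12]. It is within a factor $B^{1/8}$ of the corresponding term in the lower bound of [9].

## 4 Extension to Strongly Convex Setup

When $\mu>0$, it is enough to cap the duration of an epoch.

**Theorem 4.1.** *Let $f$ satisfy Assumptions 1.1 and 1.2 with $\mu>0$, and put $\kappa=L_0/\mu$. Run the method of Theorem 3.5 with $t\leftarrow\max\{\min\{T,1/\mu\},1/\ell(x)\}$ in line 2. For $\delta\in(0,1)$, we have $\|\hat x^N-x^*\|^2\le\delta R^2$ whenever*
$$N\ge C\big(\kappa^\vartheta\ln(e/\delta)+\kappa^\alpha B^\beta+B^{9/8}\big).$$

The corresponding leading term in [8, Theorem 5.1] is $\kappa\ln(1/\delta)$. The proof is in Appendix D.

## 5 Discussion and Future Work

Our results improve the complexity of the update (1). They do not improve the oracle complexity of the function class, and we do not claim that $\gamma$ or $9/8$ is optimal for GD. The guarantees hold at checkpoints, and intermediate iterates may have much larger values.

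For $L_1=0$, Algorithm 2 is a predetermined schedule, so by [5] its exponent $\vartheta$ cannot be lowered. It is open whether the faster rules of [18, 19, 20] admit an analogue of Lemma 3.1. Another open question is whether long steps help the coordinate methods of [8].

## 6 Conclusion

Both regimes of gradient descent under convex $(L_0,L_1)$-smoothness can be accelerated polynomially by the choice of stepsizes. In particular, the linear phase needs only $\mathcal O((L_1R)^{0.878})$ iterations to halve the error.

## A Auxiliary Results

**Normalization.** The function $v\mapsto L_1^2f(v/L_1)$ is $(L_0,1)$-smooth. On it, our algorithms use the same stepsizes and produce the points $L_1x^k$. The quantities $A,B,\Lambda,\kappa$ are unchanged once $\varepsilon$ is multiplied by $L_1^2$. We therefore assume **$L_1=1$** throughout the Appendix, so that $g(x)=\|\nabla f(x)\|$ and $B=R$.

**Basic inequalities.** For $\|y-x\|\le1$, Assumption 1.1 gives
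$$\ell(y)\le(1+\|y-x\|)\ell(x),\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\ell(x)}2\|y-x\|^2.\tag{4}$$
Chaining the first inequality along a segment shows that, for all $x,y$,
$$\ell(y)\le e^{\|y-x\|}\ell(x).\tag{5}$$
Let $D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0$. A step $x^+=x-\eta\nabla f(x)$ satisfies
$$\|x-u\|^2-\|x^+-u\|^2=2\eta\big(f(x)-f(u)+D(u,x)\big)-\eta^2g(x)^2.\tag{6}$$

The next lemma is a simplified form of [12, Lemma 2.7].

**Lemma A.1.** *If $s\ge0$ and $g(x)\ge e^{s}\ell(u)$, then $D(u,x)\ge(s-1)g(x)$.*

*Proof.* Let $v=\nabla f(x)/g(x)$. Convexity gives $f(u+sv)\ge f(u)-D(u,x)+sg(x)$. By (5), we have $f(u+sv)-f(u)\le\int_0^se^t\ell(u)\,dt\le g(x)$. ∎

## B Monotonicity of Gradient Norms and Joining Rules

For $H>0$ and $S\ge0$, we write $x\xrightarrow{H,S}z$ if
$$\|x-u\|^2-\|z-u\|^2\ge2H\big(f(z)-f(u)\big)+H^2g(z)^2+S\qquad\text{for all }u\in\mathbb R^d.\tag{7}$$
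The surplus $S$ will pay for the extra iterations.

**Lemma B.1.**

*(a) If $x\xrightarrow{H,S}z$, then for every $u$,*
$$\|z-u+H\nabla f(u)\|^2+H^2g(z)^2+S\le\|x-u\|^2+H^2g(u)^2.\tag{8}$$
*Moreover,*
$$S\le H^2\big(g(x)^2-g(z)^2\big),\qquad f(x)-f(z)\ge Hg(z)^2.\tag{9}$$
*In particular, $g(z)\le g(x)$ and $f(z)\le f(x)$.*

*(b) If $x\xrightarrow{H_1,S_1}y\xrightarrow{H_2,S_2}z$, then $x\xrightarrow{H_1+H_2,S}z$ with $S=S_1+S_2+H_1^2(g(y)^2-g(z)^2)$.*

*(c) If $0<\eta\le1/\ell(x)$ and $x^+=x-\eta\nabla f(x)$, then $x\xrightarrow{\eta,0}x^+$.*

*Proof.* (a) Insert $f(z)-f(u)\ge\langle\nabla f(u),z-u\rangle$ into (7) to get (8). The choice $u=x$ gives the first part of (9). Adding (7) at $u=x$ and at $u=z$ gives the second.

(b) Add the two instances of (7) and use $f(y)\ge f(z)+H_2g(z)^2$.

(c) Let $v=\nabla f(x)-\nabla f(x^+)$. Since $\|x^+-x\|\le1$, we have $\|v\|\le g(x)$, and so $\|\eta v\|\le1$. Consider $p=x-\eta v=x^++\eta\nabla f(x^+)$. Convexity and (4) give
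$$f(x^+)+\eta g(x^+)^2\le f(p)\le f(x)-\eta\langle\nabla f(x),v\rangle+\tfrac\eta2\|v\|^2=f(x)+\tfrac\eta2\big(g(x^+)^2-g(x)^2\big).$$
This yields the following inequality, known for Lipschitz gradients [10]:
$$f(x)-f(x^+)\ge\tfrac\eta2\big(g(x)^2+g(x^+)^2\big).\tag{10}$$
Substituting it into (6) proves the claim. ∎

**Lemma B.2.** *Let $0\le s\le1/\rho$, $h=sH$ and $\lambda=(3+s)/(1-s)$. Suppose that*
$$x\xrightarrow{H,S_1}y,\qquad y'=y-h\nabla f(y),\qquad y'\xrightarrow{H,S_2}z.$$
*Then $g(z)\le g(y)$, and $x\xrightarrow{2H+h,S}z$ with*
$$S=S_1+\lambda S_2+(1-\rho s)H^2\big(g(y)^2-g(z)^2\big).$$

*Proof.* Write $\Delta=f(y)-f(z)$, $g_y=g(y)$ and $g_z=g(z)$. Convexity gives $\Delta\le\langle\nabla f(y),y-z\rangle$. Applying (7) for the second run at $u=y$ and at $u=z$, we get
$$H^2g_z^2+S_2\le h^2g_y^2+2H\Delta-\|z-y\|^2,\tag{11}$$
$$H^2g_z^2+S_2\le\|y'-z\|^2\le h^2g_y^2-2h\Delta+\|z-y\|^2.$$
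Their average is
$$H^2g_z^2+S_2\le h^2g_y^2+(H-h)\Delta.\tag{12}$$

If $\Delta\le(H+h)g_y^2$, then (12) gives $g_z\le g_y$. Otherwise we use
$$\|z-y\|^2\ge2(H+h)g_y\|z-y\|-(H+h)^2g_y^2\ge2(H+h)\Delta-(H+h)^2g_y^2$$
in (11). This gives $H^2g_z^2\le(h^2+(H+h)^2)g_y^2-2h\Delta\le H^2g_y^2$. So $g_z\le g_y$ in both cases.

Now add (7) for the two runs and (6) for the middle step:
$$\|x-u\|^2-\|z-u\|^2\ge2(2H+h)(f(z)-f(u))+2(H+h)\Delta+(H^2-h^2)g_y^2+H^2g_z^2+S_1+S_2.$$
We have $2(H+h)=(\lambda-1)(H-h)$ and $1+\lambda(1-s^2)=(2+s)^2$. By (12), the terms after the first are therefore at least
$$(1-\lambda s^2)H^2g_y^2+\lambda H^2g_z^2+S_1+\lambda S_2=(2H+h)^2g_z^2+(1-\lambda s^2)H^2(g_y^2-g_z^2)+S_1+\lambda S_2.$$
Finally, $\lambda$ increases with $s$ and equals $\rho^2$ at $s=1/\rho$. Hence $1-\lambda s^2\ge1-\rho^2s^2\ge1-\rho s$. ∎

## C Missing Proofs for Full-Gradient Algorithms

### C.1 Blocks of depth zero

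**Lemma C.1.** *$\mathrm{Short}(t)$, started at $x$, stops at a point $z$ after $n$ iterations. For some $S\ge0$,*
$$x\xrightarrow{t,S}z\qquad\text{and}\qquad n\le3+t\ell(z)+3\sqrt{KS},\qquad\text{where }K=1+\ln\max\{1,tg(x)\}.$$

*Proof.* Let $g_i$, $\ell_i$ and $t_i$ be the values of $g$, of $\ell$ and of the elapsed duration after $i$ steps. By Lemma B.1, $g_i$ is nonincreasing. Every step but the last has size $1/\ell_i\ge1/\ell(x)$, so the run is finite. Lemma B.1 also gives $x\xrightarrow{t,S}z$ with
$$S=\sum_{i<n}t_i^2(g_i^2-g_{i+1}^2).$$
Summation by parts yields
$$n-1\le\sum_{i<n}(t_{i+1}-t_i)\ell_i=t\ell(z)+\sum_{i<n}t_{i+1}(g_i-g_{i+1}).$$
In the last sum, the term $i=0$ is at most $1$. The terms with $tg_i<1$ contribute at most $1$ in total, by telescoping.

Let $I$ be the set of remaining indices. For $i\in I$, inequality (4) gives $\ell_{i-1}\le2\ell_i$. Hence $t_{i+1}-t_i\le2/\ell_{i-1}\le2t_i$. By the Cauchy–Schwarz inequality,
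$$\sum_{i\in I}t_{i+1}(g_i-g_{i+1})\le3\Big(\sum_{i\in I}t_i^2g_i(g_i-g_{i+1})\Big)^{1/2}\Big(\sum_{i\in I}\frac{g_i-g_{i+1}}{g_i}\Big)^{1/2}.$$
The first sum on the right is at most $S$. In the second, bound the last term by $1$ and every other term by $\ln(g_i/g_{i+1})$. Since $1/t\le g_i\le g(x)$ on $I$, this sum is at most $K$. ∎

Call $M\ge1$ *admissible* for $(x,\tau)$ if some point $w$ satisfies $\|x-w\|\le M$ and $\tau g(w)\le M$.

**Lemma C.2.** *Let $\tau L_0\le1$, and let $M$ be admissible for $(x,\tau)$. Then $\mathrm{Block}(0,\tau,M)$, started at $x$, has duration $\tau$ and stops at a point $z$ after $n$ iterations. For some $S\ge0$ and an absolute constant $C_0$,*
$$x\xrightarrow{\tau,S}z\qquad\text{and}\qquad n\le\tau g(z)+C_0S^{3/5}+C_0\sqrt M.$$

*Proof.* Let $U=\{u:\tau g(u)\le4M\}$, which contains $w$. We first prove (7) on $U$, then extend it to all points, and finally count the iterations.

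*The call to Escape.* Let $x_1=x,x_2,\dots$ be its points. Put $b_i=i^{1/3}$ and $\eta_i=b_i/g(x_i)$. If step $i$ is taken, then
$$\eta_i\le\frac{\tau b_ie^{-2b_i}}{20M^2}.\tag{13}$$
For $u\in U$ we have $\tau\ell(u)\le5M$, so $g(x_i)\ge e^{2b_i+1}\ell(u)$. Lemma A.1 and (6) give
$$\|x_i-u\|^2-\|x_{i+1}-u\|^2\ge2\eta_i(f(x_i)-f(u))+3b_i^2.$$
Suppose that $\|x_i-w\|\le M$. Then convexity gives $f(x_i)\ge f(w)-M^2/\tau$. By (13), we also have $20\eta_iM^2/\tau\le b_i^2$. Therefore
$$\|x_i-u\|^2-\|x_{i+1}-u\|^2\ge2\eta_i\big(f(w)+9M^2/\tau-f(u)\big)+2b_i^2\qquad(u\in U).\tag{14}$$
Taking $u=w$ shows that the squared distance to $w$ drops by at least $2$. By induction, (14) holds at every step. It follows that Escape stops after some number $n'$ of steps, at a point $x'$ with $\|x'-w\|\le M$.

Furthermore,
$$\sum_{i\ge1}b_ie^{-2b_i}\le e^{-2}+\int_0^\infty3b^3e^{-2b}\,db<2.$$
By (13), the remaining duration $t''=\tau-t'$ thus lies in $[\tau/2,\tau]$.

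*The call to Short.* Lemma C.1 gives $x'\xrightarrow{t'',S''}z$. From (7) and (8) at $u=w$, we obtain
$$f(z)\le f(w)+M^2/\tau,\qquad \tau^2g(z)^2\le8M^2,\qquad\|z-w\|\le(1+\sqrt2)M.$$
In particular, $f(w)+9M^2/\tau\ge f(z)+\tau g(z)^2$.

Sum (14) over $i$ and add (7) for the call to Short. Since $2t'\tau+(t'')^2\ge\tau^2$ and $2\sum_{i\le n'}b_i^2\ge(n')^{5/3}$, we get (7) for all $u\in U$, with
$$H=\tau,\qquad S=(n')^{5/3}+S''.$$

*Extension to all points.* Inequality (7) says that
$$\Phi(u)=\|x-u\|^2-\|z-u\|^2+2\tau f(u)$$
is at least a certain constant. Summing (6) over the steps of the block and dropping $D\ge0$ shows that $\Phi$ is bounded below.

Given any $u_0$, the function $\Phi(u)+M\|u-u_0\|$ therefore has a minimizer $\bar u$. This point satisfies $\Phi(\bar u)\le\Phi(u_0)$ and $\|\nabla\Phi(\bar u)\|\le M$. Since $\nabla\Phi(u)=2\tau\nabla f(u)-2(x-z)$, we get
$$\tau g(\bar u)\le\|x-z\|+M/2\le(5/2+\sqrt2)M<4M.$$
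So $\bar u\in U$, and (7) at $\bar u$ implies (7) at $u_0$.

*Counting.* The stopping rule of Escape gives $\tau g(x')<20M^2\exp(2(n'+1)^{1/3})$. The number $K$ in Lemma C.1 thus satisfies $K^3\lesssim\sqrt M+n'$. We also have $n'\le S^{3/5}$ and $\sqrt{KS}\le K^3+S^{3/5}$. Hence
$$n\le n'+4+\tau g(z)+3K^3+3S^{3/5}\le\tau g(z)+C_0S^{3/5}+C_0\sqrt M.\qquad∎$$

### C.2 Proof of Lemma 3.1

Let $\tau L_0\le1$ and $H_j=(\rho^j+2^j)\tau/2$. We prove the following claim by induction on $j$, for numerical sequences $p_j,q_j$ defined below. If $M$ is admissible for $(x,\tau)$, then $\mathrm{Block}(j,\tau,M)$ has duration $H_j$, and for some $S\ge0$ its endpoint $z$ and iteration count $n$ satisfy
$$x\xrightarrow{H_j,S}z,\qquad n\le p_j2^j(1+\tau g(z))+q_jS^{3/5}+C_0\sqrt M.\tag{15}$$
Lemma C.2 is the case $j=0$, with $p_0=1$ and $q_0=C_0$.

*The surplus.* Consider a block of depth $j+1$, and let $y$ be the endpoint of its first half. The number $M'=1+\rho^j\tau g(y)$ is admissible for the second half, with $w=y$. Let $S_1,S_2$ be the surpluses of the two halves.

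The middle stepsize $h=\rho^{j-1}\tau/2$ satisfies $2H_j+h=H_{j+1}$, because $\rho^2=2\rho+1$. For $s_j=h/H_j$ we have $1-\rho s_j=2^j/(\rho^j+2^j)$, and so $(1-\rho s_j)H_j^2\ge(2^j\tau)^2/2$. Put $\lambda_j=(3+s_j)/(1-s_j)$. Lemma B.2 gives $g(z)\le g(y)$ and $x\xrightarrow{H_{j+1},S}z$, where
$$S=S_1+\lambda_jS_2+J,\qquad J\ge\tfrac12\big(2^j\tau(g(y)-g(z))\big)^2.$$
Consequently,
$$2^j\tau g(y)\le2^j\tau g(z)+\sqrt{2J}\le2^j\tau g(z)+2+2J^{3/5}.\tag{16}$$

*The iteration count.* Note that $\sqrt{M'}\le\rho^{j/2}(1+\tau g(y))$. Set $p_j'=p_j+C_0(\sqrt\rho/2)^j\ge1$. Adding the costs of the two halves and of the middle step, and then using (16), we find
$$\begin{aligned}n&\le p_j'2^j(1+\tau g(y))+p_j2^j(1+\tau g(z))+1+q_j(S_1^{3/5}+S_2^{3/5})+C_0\sqrt M\\&\le p_j'(2^{j+1}+3)(1+\tau g(z))+q_j(S_1^{3/5}+S_2^{3/5})+2p_j'J^{3/5}+C_0\sqrt M.\end{aligned}$$
By Hölder's inequality with exponents $5/2$ and $5/3$, claim (15) holds at depth $j+1$ with
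$$p_{j+1}=(1+3\cdot2^{-j-1})p_j',\qquad q_{j+1}^{5/2}=(1+\lambda_j^{-3/2})q_j^{5/2}+(2p_j')^{5/2}.$$

*The constants.* Since $\sqrt\rho<2$, the sequences $p_j$ and $p_j'$ are bounded. Moreover, $\lambda_j\to\rho^2$ and
$$1+\rho^{-3}=5\sqrt2-6<1.0711<2^{1/10}.$$
Hence $q_j^{5/2}\lesssim2^{j/10}$, which gives
$$q_jS^{3/5}\lesssim(2^j)^{1/25}(S^{5/8})^{24/25}\le2^j+S^{5/8}.$$

Finally, let $\tau\ell(x)\le1$. Then $M=1$ is admissible with $w=x$, and $\tau g(z)\le\tau g(x)\le1$ by Lemma B.1(a). Thus $n\lesssim2^j+S^{5/8}$, and (9) completes the proof. ∎

### C.3 The cost of the epochs

**Lemma C.3.** *Run lines 3–5 of Algorithm 2 from $x$ with any $t\ge1/\ell(x)$, where $a=t\ell(x)$ and $r=tg(x)$. The endpoint $z$ satisfies $x\xrightarrow{t,0}z$, and the number of iterations is*
$$\lesssim1+(L_0t)^\vartheta+(L_0t)^\alpha r^\beta+r^\gamma.$$

*Proof.* Line 4 ensures $\tau\ell(x)\le1$. This remains true at the start of each block, because $g$ does not increase across a block. Each block has duration $t/m$, so (15) and Lemma B.1(b) give $x\xrightarrow{t,0}z$.

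Let $\nu=(r^{10}a^{-8\vartheta})^{1/(15-8\vartheta)}$. Since $a\ge1$ and $r\le a$, we have $\nu\le m\le1+\nu\le2a$. The minimality of $j$ then gives $\rho^{j-1}\le2a/m$, so $2^j\lesssim(a/m)^\vartheta$.

The decreases of $g^2$ over the $m$ blocks sum to at most $g(x)^2$. By Lemma 3.1 and concavity, the total number of iterations is
$$\lesssim m^{1-\vartheta}a^\vartheta+m^{3/8}(r/m)^{5/4}.$$
The second term is at most the first, because $m\ge\nu$. The first is at most
$$(1+\nu^{1-\vartheta})a^\vartheta=a^\vartheta+a^\alpha r^\beta.$$
It remains to substitute $a=L_0t+r$ and use $r^\vartheta\le1+r^\gamma$. ∎

Now let $y_i$ be the checkpoint that opens epoch $i\ge0$ of Algorithm 2. Let $T_i$ be the value of $T$ there, and put $r_i=T_ig(y_i)$. Then
$$T_0=0,\qquad T_1=1/\ell(y_0),\qquad T_{i+1}\ge2T_i.\tag{17}$$
By Lemmas C.3 and B.1, both $f(y_i)$ and $g(y_i)$ are nonincreasing. For $E\ge1$, the run from $y_0$ to $y_E$ satisfies (7) with $H=T_E$ and $S=\sum_{i<E}T_i^2(g(y_i)^2-g(y_{i+1})^2)$. Summing by parts and using $T_i^2-T_{i-1}^2\ge\frac34T_i^2$, we obtain, for all $u$,
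$$\|y_E-u\|^2+2T_E\big(f(y_E)-f(u)\big)+\tfrac34\sum_{i=1}^Er_i^2\le\|y_0-u\|^2.\tag{18}$$
This holds trivially for $E=0$ as well.

An epoch with $t=1/\ell(y_i)$ costs $\mathcal O(1)$ iterations, and every other epoch has $t=T_i$. So the cost $n_i$ of epoch $i$ always satisfies
$$n_i\lesssim1+(L_0T_i)^\vartheta+(L_0T_i)^\alpha r_i^\beta+r_i^\gamma.\tag{19}$$
Suppose that $\|y_0-x^*\|\le B$, and put $P=L_0T_E$. By (18), we have $\sum_{i\le E}r_i^2\le\frac43B^2$. Summing (19), with (17) controlling the geometric terms, gives
$$\sum_{i=0}^En_i\lesssim1+E+P^\vartheta+P^\alpha B^\beta+\sum_{i=1}^Er_i^\gamma.\tag{20}$$

### C.4 Proof of Theorem 3.2

Let $\hat x^N=y_E$, so that $N\le\sum_{i\le E}n_i$. Suppose that $f(y_E)-f^*\ge\varepsilon>0$. By (18), we have $T_E\le R^2/(2\varepsilon)$, and hence $P\le A$. We bound the last sum in (20) and then $E$.

By (9), we have $r_i^2\le T_iF_0$. The indices with $T_i\le R^2/F_0$ therefore contribute $\lesssim B^\gamma$ to $\sum r_i^\gamma$, by comparison with a geometric series. By (17), there are $\mathcal O(\Lambda)$ other indices. By Hölder's inequality they contribute $\lesssim B^\gamma\Lambda^{1-\gamma/2}$.

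Inequality (10) gives $F_0\ge g(x^0)^2/(2\ell(x^0))$, which implies $\ell(x^0)\le2L_0+8F_0$. Inequality (5) gives $\ell(x^0)\le L_0e^B$. Thus, for $E\ge1$,
$$2^{E-1}\le\ell(x^0)T_E\le\min\{Pe^B,\ 2P+4B^2F_0/\varepsilon\}.$$
It follows that $E\lesssim1+\ln(1+P)+\ln(1+B)+\min\{B,\Lambda\}$. Since $\Lambda\ge1$, we have $\min\{B,\Lambda\}\le B^\gamma\Lambda^{1-\gamma/2}$. So (20) becomes
$$N\lesssim1+P^\vartheta+P^\alpha B^\beta+B^\gamma\Lambda^{1-\gamma/2}.\tag{21}$$
As $P\le A$, this proves (3) by contraposition.

For the two regimes we take $\varepsilon=f(y_E)-f^*$, which we may assume is positive.

**The case $g(y_E)\ge L_0$.** Here $P\le r_E\le2B$. Also $B\ge1$, since otherwise Assumption 1.1 at $x^*$ would give $g(y_E)\le L_0R<L_0$. Hence (21) reads $N\lesssim B^\gamma\Lambda^{1-\gamma/2}$. Solving for $\varepsilon$ gives the first bound.

**The case $g(y_E)<L_0$.** Let $y_{i_0}=x^{N_0}$. For $i\ge i_0$ we have $r_i\le L_0T_i$, so (19) gives $n_i\lesssim1+(L_0T_i)^\gamma$. For $i>i_0$ we also have $L_0T_i\ge L_0/\ell(y_{i_0})>1/2$. Summing over $i_0\le i\le E$ gives $N-N_0\lesssim1+A^\gamma$.

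Finally, $g(y_E)\le L_0R$. This is clear if $R\ge1$, and it follows from Assumption 1.1 at $x^*$ otherwise. Convexity then gives $\varepsilon\le L_0R^2$, that is, $A\ge1$. So $N-N_0\lesssim A^\gamma$, which is the second bound. ∎

### C.5 Proofs of Proposition 3.3 and Remark 3.4

*Proposition 3.3.* Let $f(x)=L_0x^2/2$ for $|x|\le1$, and $f(x)=L_0(|x|-1/2)$ otherwise. This function is convex, and its derivative is $L_0$-Lipschitz. Every step from a point with $|x|\ge1$ has the same length $b=L_0\varphi(L_0)$.

If $b\ge2$, the iterates started at $1$ alternate between $1$ and $1-b$, and the error never falls below $F_0$. If $b<2$ and $x^0=R\ge2$, halving the error requires reaching $R/2+1/4$. This point exceeds $1$ and is at distance at least $R/4$ from $x^0$, so at least $R/8$ steps are needed. The case $x^0=-R$ is symmetric. ∎

*Remark 3.4.* By (5), a nonconstant function with $L_0=0$ has $\ell>0$ everywhere. The proofs up to (19) need only this positivity and do not use a minimizer.

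Suppose that $f(y_E)>f(u)+\varepsilon$. Then (18) gives $T_E\le R_u^2/(2\varepsilon)$ and $\sum r_i^2\le\frac43R_u^2$, and (17) gives $E\lesssim\Lambda_u$. Summing $n_i\lesssim1+r_i^\gamma$ with Hölder's inequality proves the remark. ∎

### C.6 Proof of Theorem 3.5

Step $i$ of the warm start has length $b_i=i^{7/18}\ge1$, and it is taken only if $g(x)\ge e^{2b_i}\ell(x^*)$. Lemma A.1 gives $D(x^*,x)\ge b_ig(x)$. By (6), this step reduces $\|x-x^*\|^2$ by at least $b_i^2$.

The number $n$ of such steps therefore satisfies $\frac9{16}n^{16/9}\le B^2$, so $n\lesssim B^{9/8}$. The resulting point $y_0$ satisfies $\|y_0-x^*\|\le B$, and the stopping rule gives
$$\ln(\ell(y_0)/L_0)\lesssim(n+1)^{7/18}\lesssim1+B^{7/16}.$$
By (17), it follows that $E\lesssim1+B^{7/16}+\ln(1+P)$.

Put $Q=\max\{1,B,E^{16/7}\}$. Hölder's inequality and the bound $\gamma\le22/25$ give
$$E+\sum_{i=1}^Er_i^\gamma\lesssim E+B^\gamma E^{1-\gamma/2}\le Q+Q^{(25\gamma+14)/32}\le2Q^{9/8}\lesssim1+B^{9/8}+P^\vartheta.$$
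By (20), the warm start and epochs $0,\dots,E$ together take
$$\lesssim1+P^\vartheta+P^\alpha B^\beta+B^{9/8}\tag{22}$$
iterations. If $\hat x^N=y_E$ and $f(y_E)-f^*>\varepsilon$, then $P\le A$ by (18). The theorem follows by contraposition. ∎

## D Missing Proof for the Strongly Convex Setup

Near $x^*$ we have $\mu\|x-x^*\|\le g(x)\le L_0\|x-x^*\|$, so $\kappa\ge1$.

The epochs that start with $T\le1/\mu$ are the same as in Theorem 3.5. By (22) with $P\le\kappa$, they and the warm start cost $\lesssim\kappa^\vartheta+\kappa^\alpha B^\beta+B^{9/8}$ iterations.

All later epochs have duration $1/\mu$. Let $z_0,z_1,\dots$ be their starting points. Inequality (7) at $u=x^*$, for the run from $y_0$ to $z_0$, gives $\|z_0-x^*\|\le B$ and $g(z_0)/\mu\le B$. For each later epoch, (7) and strong convexity give
$$2\|z_{i+1}-x^*\|^2+\big(g(z_{i+1})/\mu\big)^2\le\|z_i-x^*\|^2.$$
Hence $\|z_i-x^*\|^2\le2^{-i}R^2$ and $g(z_i)/\mu\le2^{(1-i)/2}B$.

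By Lemma C.3, the epoch starting at $z_i$ costs
$$\lesssim\kappa^\vartheta+2^{-i\beta/2}\kappa^\alpha B^\beta+2^{-i\gamma/2}B^\gamma$$
iterations. Summing over $i<\lceil\log_2(1/\delta)\rceil$ and using $B^\gamma\le1+B^{9/8}$ proves Theorem 4.1. ∎
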